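# Collaborative Machine Learning with Self-Interested Agents: The Critical Batch Size and the Optimal Rate of the Arbiter

Claude

*Autonomous unpublished manuscript*

## Abstract

In the collaborative learning framework of Vijayan & Low (2024), an arbiter trains a model on softmax-weighted batches supplied by self-interested agents. Their main theorem bounds the squared gradient norm after $T$ rounds, with batches of size $B$, by $O(T^{-2/5}+B^{-1})$. We give an arbiter that attains $O((BT)^{-1/2}+T^{-1})+e^{-\Omega(B\log B)}$, even if the agents choose new distributions in every round. Batches of size $\log T/\log\log T$ therefore suffice for the rate $T^{-1/2}$. This threshold is sharp: with batches of smaller order, no arbiter converges at any polynomial rate. When the batch distribution depends only on the current model, as in the original theorem, we remove the error floor for every batch size. A second lower bound shows that our leading term is optimal, including its dependence on the batch size, the number of agents and, given logarithmically many agents, the weight regularization.

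## 1. Introduction

In data-centric collaborative machine learning (CML), several parties pool their data to train a model. These parties may be competitors, and what they share may depend on what they get back. Vijayan & Low (2024) model this as a repeated interaction between $n$ agents and an arbiter. The arbiter scores its model on each agent's data and turns the scores into softmax weights. The weights are assumed to correct the distortion caused by selective sharing.

Their guarantee for the arbiter (Theorem 4.7 of that paper) reads, for batches of size $B$,

$$\mathbb E\|\nabla J(\theta_R)\|^2=O(T^{-2/5})+O(1/B),\tag{1}$$

where $J$ is the expected loss. The second term does not decrease with $T$, so accuracy $\epsilon$ is guaranteed only if every agent supplies order $1/\epsilon$ points in every round. This is a heavy demand on parties who prefer to share little.

The difficulty is that the softmax of a noisy score is a biased estimate of the correct weight. If the agents react only to the model, the arbiter can freeze the model and collect more data. If they keep revising their behaviour, each distribution is seen through just $B$ points. We determine how large $B$ must then be.

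**Related work**

The exponent $2/5$ in (1) is the classical one for two-time-scale optimization (Zeng et al., 2024). Zeng & Doan (2024) improved that rate to $O(\log T/\sqrt T)$, assuming a fixed sampling distribution and a Lipschitz lower-level solution. Qian et al. (2026) treat decision-dependent bilevel problems under a contraction condition. We use none of these conditions.

Agents that change in every round are closest to conditional stochastic optimization (Hu et al., 2020). There, He & Kasiviswanathan (2023) reduce the bias to a fixed power of $1/B$ by extrapolation, and their SGD reaches the rate $T^{-1/2}$ with inner batches of size $T^{1/8}$. Multilevel Monte Carlo (Hu et al., 2021) uses small batches on average, but occasionally needs polynomially many points from one distribution.

Several of our tools are known. Estimating the exponential of a mean through its Taylor series goes back at least to Bhanot & Kennedy (1985). Chopin et al. (2024) discuss Taylor estimators, including those built from the U-statistics of Hoeffding (1948). Dvijotham et al. (2014) avoid a normalizing constant by exponentiating the objective, and our treatment of the softmax denominator is similar in spirit. Our lower bounds use moment matching (Lepski et al., 1999), an inequality of the type studied by Coman & Poletsky (2003), and the chain method of Carmon et al. (2020) and Arjevani et al. (2023). The last paper established the $T^{-1/2}$ barrier for general stochastic gradient oracles.

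Our contributions are as follows. (i) *A factorially small floor:* we replace $1/B$ in (1) by $e^{-\Omega(B\log B)}$ and $T^{-2/5}$ by $T^{-1/2}$, against fully adaptive agents. (ii) *No floor in the original model:* under a subset of the assumptions behind (1), the rate is $O(T^{-1/2})$ even for $B=1$. (iii) *The critical batch size:* against adaptive agents, $\Theta(\log T/\log\log T)$ points per round are necessary and sufficient for a polynomial rate. (iv) *An optimal leading term:* we match it from below up to an absolute constant.

## 2. Preliminaries

Let $z$ denote a data point, $l_\theta(z)$ the loss of the model $\theta\in\mathbb R^d$, and $m_\theta(z)$ the arbiter's evaluation function. The objective is $J(\theta)=\mathbb E_{z\sim\mathscr D}[l_\theta(z)]$ for an unknown distribution $\mathscr D$.

**Assumption 2.1.** For all $\theta$ and $z$, we have $\|\nabla l_\theta(z)\|\le G$, $\|\nabla^2l_\theta(z)\|\le L$ and $|m_\theta(z)|\le M$. The initial model satisfies $J(\theta_0)-\inf J\le\Delta$.

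The constants $G,L,M$ are called $L_l,L_{l'},M_m$ by Vijayan & Low. They also require $m_\theta$ to be Lipschitz in $\theta$. We do not, so the classification error is an admissible evaluation function.

Let $\lambda>0$ be the regularization parameter of the weights, and put $\kappa=M/\lambda$. The *score* and the *gradient* of a nonempty batch $D$ are

$$X_\theta(D)=-\frac1{\lambda|D|}\sum_{z\in D}m_\theta(z)\in[-\kappa,\kappa],\qquad Y_\theta(D)=\frac1{|D|}\sum_{z\in D}\nabla l_\theta(z).$$

Write $h_\omega(i)=e^{\omega(i)}/\sum_je^{\omega(j)}$. The law of a tuple of batches $(D^1,\dots,D^n)$ is *calibrated at* $\theta$ if

$$\nabla J(\theta)=\sum_{i=1}^nh_\omega(i)\,\mathbb E[Y_\theta(D^i)],\qquad\text{where }\omega(i)=\mathbb E[X_\theta(D^i)].\tag{2}$$

The vector $\omega$ in (2) is the solution $\omega^*(\theta)$ of the lower-level equation of Vijayan & Low.

## 3. Batch Online CML Framework

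In each of $T$ rounds, the arbiter holds a model and receives one batch from every agent.

### 3.1 Agents

We consider two kinds of behaviour.

**Assumption 3.1 (Stationary agents).** For each $\theta$ there is a law $\mathcal D^\theta$ calibrated at $\theta$. Whenever the current model is $\theta$, the tuple of batches has conditional law $\mathcal D^\theta$ given the past.

This is Assumption 3.6 of Vijayan & Low, without their bound on $\|\omega^*\|$. Batch sizes may be random, points and agents may be dependent, and $\theta\mapsto\mathcal D^\theta$ may be discontinuous.

**Assumption 3.2 (Adaptive agents).** In each round the agents choose distributions $P^1,\dots,P^n$, which the arbiter does not see. The choice may be joint and randomized, and may depend on the current model and the whole history. The product $P^1\otimes\dots\otimes P^n$, viewed as a law of one-point batches, is calibrated at the current model. Agent $i$ then sends $B$ points from $P^i$, and all draws are independent.

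Under Assumption 3.2 the correct weights may change in every round, even if the model does not.

### 3.2 Arbiter

For adaptive agents, an *observation* is one point from each agent. For stationary agents, it is the tuple of batches from one round. Each update uses $3b$ observations at the current model. These come from a single round in the first case, and from $3b$ rounds with a frozen model in the second. In both cases they are conditionally i.i.d. with a calibrated law.

For numbers $x_1,\dots,x_b$, define

$$U_j(x)=\binom bj^{-1}\sum_{|S|=j}\ \prod_{r\in S}x_r,\qquad W(x)=\sum_{j=0}^b\frac{U_j(x)}{j!}.\tag{3}$$

Expanding $\prod_r(1+sx_r)$ in $s$ gives $W$ in $O(b^2)$ operations. For i.i.d. inputs with mean $\omega$, the expectation of $W$ is the Taylor polynomial of $e^\omega$ of degree $b$.

We do not debias the softmax denominator. We estimate it from separate data, so that its error only multiplies the expected step by a positive scalar.

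**Algorithm 1: Debiased arbiter**

1. **Input:** $\theta_0$, group size $b$, number of updates $K$, step size $\alpha$.
2. **For** $k=0,\dots,K-1$:
   - Collect $3b$ observations at $\theta_k$ and split them into three groups of size $b$.
   - From group 1, compute each agent's average score $\bar X^i$, and set $\hat Z=\sum_ie^{\bar X^i}$.
   - From group 2, compute $W^i$ by applying (3) to the $b$ scores of agent $i$.
   - From group 3, compute each agent's average gradient $\bar Y^i$.
   - Set $\theta_{k+1}=\theta_k-\alpha\hat Z^{-1}\sum_iW^i\bar Y^i$.
3. **Output** $\theta_R$, with $R$ uniform on $\{0,\dots,K-1\}$.

The numbers $e^{\bar X^i}/\hat Z$ form a probability vector, so they can drive the distortion-based rewards of Vijayan & Low. The rewards play no role in our analysis.

## 4. Convergence Analysis

**Definition 4.1 ($\epsilon$-stationary point).** A random model $\hat\theta$ is $\epsilon$-stationary if $\mathbb E\|\nabla J(\hat\theta)\|^2\le\epsilon$.

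Let $\sigma_X^2\le\kappa^2$ and $\sigma_Y^2\le G^2$ be uniform bounds on the conditional variances of one agent's score and gradient in one observation. For vectors, variance means $\mathbb E\|Y-\mathbb EY\|^2$.

If the $n$ components of an observation are conditionally independent, let $H$ be a uniform bound on $\|h_\omega\|^2$ for the weights in (2). Then $1/H$ is an effective number of agents, and $H=\min\{1,e^{2\kappa}/n\}$ is always valid. Without independence, let $H=1$. We set

$$\sigma^2=H(\sigma_Y^2+G^2\sigma_X^2),\qquad\alpha=\min\Big\{\frac1{2L},\sqrt{\frac{b\Delta}{19L\sigma^2K}}\Big\}.\tag{4}$$

Below, $c$ and $C$ are positive absolute constants. All proofs are in Appendix A.

**Theorem 4.2 (Adaptive agents).** Let Assumptions 2.1 and 3.2 hold, with $B\ge36(1+\kappa^2)$. Run Algorithm 1 with $b=\lfloor B/3\rfloor$ and $K=T$. Then

$$\mathbb E\|\nabla J(\theta_R)\|^2\le30\,G\sqrt{\frac{H(1+\kappa^2)L\Delta}{BT}}+\frac{5L\Delta}T+2G^2\Big(\frac{3\kappa}b\Big)^{2b}.$$

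*Remark 4.3.* The condition on $B$ holds whenever (1) is informative. Indeed, the explicit constant term in (1) is at least $448G^2(1+\kappa^2)/B$, while $\|\nabla J\|^2\le G^2$ always holds. For fixed $\kappa$ and $B=\lceil\log T/\log\log T\rceil$, our last term is $T^{-2/3+o(1)}$, so the whole bound is $O(T^{-1/2})$.

**Theorem 4.4 (Stationary agents).** Let Assumptions 2.1 and 3.1 hold. Let $b=\lceil11(1+\kappa^2)+\log T\rceil$, suppose $T\ge3b$, and run Algorithm 1 with $K=\lfloor T/(3b)\rfloor$. Then, for arbitrary batch sizes,

$$\mathbb E\|\nabla J(\theta_R)\|^2\le37\,\sigma\sqrt{\frac{L\Delta}T}+\frac{30\,bL\Delta}T+\frac{2G^2}{T^3}.$$

*Remark 4.5.* Thus $O(\epsilon^{-2})$ rounds give an $\epsilon$-stationary point, even with one point per batch. By comparison, (1) asks for order $\epsilon^{-5/2}$ rounds with order $\epsilon^{-1}$ points per batch. For independent agents sending $B$ i.i.d. points, we may take $\sigma^2=HG^2(1+\kappa^2)/B$. With balanced weights, our leading term then scales as $(1+M/\lambda)/\sqrt{nB}$. The coefficient of $T^{-2/5}$ in (1) scales as $n^3/\lambda^5$.

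The next two theorems apply to *every* arbiter, that is, every randomized rule that selects the models and a final output $\hat\theta$ from the data received so far. The rule may know $l$, $m$ and all constants, and it may store and reuse data.

**Theorem 4.6 (Small batches).** Let $n\ge2$, $B\ge2$, $\kappa\ge1$ and $T\ge1$. For every arbiter there is an instance with $d=1$, satisfying Assumptions 2.1 and 3.2, on which

$$\mathbb E\|\nabla J(\hat\theta)\|^2\ge\frac{\min\{G^2,L\Delta\}}{n^2}\exp\Big(-C\min\Big\{B\log B+\sqrt{B\log B\,\log T},\ B^2\log B\Big\}\Big).$$

*Remark 4.7.* Fix all parameters except $B$ and $T$. If $B\le a\log T/\log\log T$ with $a\le1$, the bound is $\Omega(T^{-2C\sqrt a})$. Combining this with Remark 4.3 gives the threshold: **for every fixed $\gamma\in(0,1/2]$, the smallest batch size that permits the rate $O(T^{-\gamma})$ against adaptive agents is $\Theta(\log T/\log\log T)$.** For fixed $B$, the bound also stays positive as $T\to\infty$. Hence Theorem 4.4 cannot extend to adaptive agents.

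**Theorem 4.8 (Leading term).** Let $L\Delta\le G^2$ and $T\ge2$, and consider either of two cases:

- (a) $\sigma_*=G/\sqrt{nB}$;
- (b) $\sigma_*=G\kappa/\sqrt{nB}$, where $\kappa\ge1$ and $n\ge C\log(2T)$.

Suppose $\log^2(2T)\le\sqrt{L\Delta T}/\sigma_*\le T$. Then there is a dimension $d$ in which every arbiter has

$$\mathbb E\|\nabla J(\hat\theta)\|^2\ge c\,\sigma_*\sqrt{L\Delta/T}$$

on some instance that satisfies Assumptions 2.1, 3.1 and 3.2 with $H=3/(2n)$.

*Remark 4.9.* On this class, the bound matches the first terms of Theorems 4.2 and 4.4 up to an absolute constant, provided $\kappa\le1$ or $n\ge C\log(2T)$. For other $n$, it matches up to a factor $O(\kappa)$. The instances also satisfy all the assumptions behind (1), so those assumptions permit no rate faster than $T^{-1/2}$.

## 5. Conclusion and Future work

The arbiter does not need large batches. One point per round is enough for stationary agents, and order $\log T/\log\log T$ points are necessary and sufficient for adaptive ones. Like the original theorem, our guarantees assume calibration. It remains to understand which policy-learning rules of the agents preserve it. For fixed $B$ and $T\to\infty$, our results place the error floor against adaptive agents between $e^{-O(B^2\log B)}$ and $e^{-\Omega(B\log B)}$, and we leave its exact order open.

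## A. Proofs

### A.1 Arbiter

Throughout this subsection $b\ge11(1+\kappa^2)$, which implies $b\ge22\kappa$. Put $\beta=(3\kappa/b)^b\le1$. Theorems 4.2 and 4.4 follow from three lemmas.

**Lemma A.1.** Let $X_1,\dots,X_b\in[-\kappa,\kappa]$ be i.i.d. with mean $\omega$ and variance at most $\sigma_X^2$. Let $w=e^{-\omega}W(X)$. Then

$$|\mathbb Ew-1|\le\beta,\qquad\operatorname{Var}w\le19\sigma_X^2/b,\qquad\mathbb Ew^2\le6.$$

*Proof.* Let $p_r=e^{-\omega}\sum_{j\le r}\omega^j/j!$. Taylor's theorem gives

$$|p_r-1|\le e^\kappa\frac{\kappa^{r+1}}{(r+1)!}\le e^\kappa\Big(\frac{e\kappa}{r+1}\Big)^{r+1}.\tag{5}$$

Since $\mathbb Ew=p_b$, we get $|\mathbb Ew-1|\le e^{b/22}(e\kappa/b)^b\le\beta$.

Let $\tilde X_r=X_r-\omega$. Expanding the products in (3) gives $U_j(X)=\sum_{r\le j}\binom jr\omega^{j-r}U_r(\tilde X)$. Therefore

$$w=\sum_{r=0}^b\frac{p_{b-r}}{r!}U_r(\tilde X).$$

Products of the $\tilde X_r$ over distinct index sets are orthogonal. Hence the $U_r(\tilde X)$ are orthogonal, and $\mathbb EU_r(\tilde X)^2\le\sigma_X^{2r}/\binom br$.

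We claim that $|p_{b-r}|\le2^r$ for $r\ge1$. If $r\le b/2$, then $b-r\ge4\kappa$, and (5) gives $|p_{b-r}-1|\le e^\kappa(e/4)^{4\kappa}\le1$. If $r>b/2\ge11\kappa$, then $|p_{b-r}|\le e^{2\kappa}\le2^r$.

Moreover, $r!\binom br=b(b-1)\cdots(b-r+1)\ge(b!)^{r/b}\ge(b/e)^r$. With $u=4e\sigma_X^2/b\le1$, we obtain

$$\operatorname{Var}w\le\sum_{r\ge1}\frac{u^r}{r!}\le(e-1)u\le\frac{19\sigma_X^2}b.$$

Finally, $\mathbb Ew^2\le4+19/11\le6$. ∎

**Lemma A.2.** Condition on the history before update $k$, including the agents' current choice of law. The update direction equals $\rho\Gamma$, where the scalar $\rho>0$ and the vector $\Gamma$ are independent and satisfy

$$0.95\le\mathbb E\rho\le1.1,\quad\mathbb E\rho^2\le1.2,\quad\|\mathbb E\Gamma-\nabla J(\theta_k)\|\le G\beta,\quad\operatorname{Var}\Gamma\le V:=19\sigma^2/b.$$

*Proof.* Let $\omega$ be as in (2), and write $h_i=h_\omega(i)$ and $w_i=e^{-\omega(i)}W^i$. Set

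$$\rho=\hat Z^{-1}\sum_ie^{\omega(i)},\qquad\Gamma=\sum_ih_iw_i\bar Y^i.$$

These use disjoint groups of observations, so they are independent.

We have $1/\rho=\sum_ih_ie^{\xi_i}$ with $\xi_i=\bar X^i-\omega(i)$. Hoeffding's lemma gives $\mathbb Ee^{s\xi_i}\le e^{s^2\kappa^2/(2b)}\le e^{s^2/22}$. By Jensen's inequality,

$$\mathbb E\rho\ge\frac1{\mathbb E[1/\rho]}\ge e^{-1/22}\ge0.95,\qquad\mathbb E\rho^2\le\sum_ih_i\mathbb Ee^{-2\xi_i}\le e^{2/11}\le1.2.$$

In particular, $\mathbb E\rho\le1.1$.

Since $w_i$ and $\bar Y^i$ are independent, (2) gives $\mathbb E\Gamma-\nabla J(\theta_k)=\sum_ih_i(\mathbb Ew_i-1)\mathbb E\bar Y^i$. By Lemma A.1, this has norm at most $G\beta$. The same lemma gives

$$\operatorname{Var}(w_i\bar Y^i)=\mathbb Ew_i^2\operatorname{Var}\bar Y^i+\|\mathbb E\bar Y^i\|^2\operatorname{Var}w_i\le\frac{6\sigma_Y^2+19G^2\sigma_X^2}b.$$

By convexity, $\operatorname{Var}\Gamma$ obeys the same bound. If the agents are independent, the bound gains the factor $\sum_ih_i^2\le H$. ∎

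**Lemma A.3.** With the step size (4), Algorithm 1 satisfies

$$\mathbb E\|\nabla J(\theta_R)\|^2\le15\sigma\sqrt{\frac{L\Delta}{bK}}+\frac{5L\Delta}K+2G^2\beta^2.$$

*Proof.* Condition as in Lemma A.2, and write $g=\nabla J(\theta_k)$ and $\bar\Gamma=\mathbb E\Gamma$. Since $J$ is $L$-smooth,

$$\begin{aligned}\mathbb EJ(\theta_{k+1})-J(\theta_k)&\le-\alpha\,\mathbb E\rho\,\langle g,\bar\Gamma\rangle+\tfrac12L\alpha^2\,\mathbb E\rho^2\,(\|\bar\Gamma\|^2+V)\\&\overset{(a)}\le-\tfrac12\alpha\,\mathbb E\rho\,\big(\|g\|^2-\|g-\bar\Gamma\|^2\big)+0.6L\alpha^2V\\&\overset{(b)}\le\tfrac12\alpha\big(-0.95\|g\|^2+1.1G^2\beta^2+1.2L\alpha V\big).\end{aligned}$$

Step (a) uses $2\langle g,\bar\Gamma\rangle=\|g\|^2+\|\bar\Gamma\|^2-\|g-\bar\Gamma\|^2$ and $L\alpha\mathbb E\rho^2\le0.6\le\mathbb E\rho$. Step (b) uses Lemma A.2. Taking full expectations and summing over $k$ gives

$$0.95\,\mathbb E\|\nabla J(\theta_R)\|^2\le\frac{2\Delta}{\alpha K}+1.2L\alpha V+1.1G^2\beta^2\le\frac{4L\Delta}K+3.2\sqrt{\frac{L\Delta V}K}+1.1G^2\beta^2.$$

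The claim follows because $3.2\sqrt{19}/0.95<15$. ∎

**Proof [Theorem 4.2].** We have $b\ge11(1+\kappa^2)$, $b\ge B/4$ and $\sigma^2\le HG^2(1+\kappa^2)$. Apply Lemma A.3 with $K=T$. ∎

**Proof [Theorem 4.4].** The algorithm uses $3bK\le T$ rounds, and $K\ge T/(6b)$. Also $\beta^2\le(3/22)^{2b}\le T^{-3}$ and $15\sqrt6<37$. Apply Lemma A.3. ∎

### A.2 Small batches

Both lower bounds take $\theta_0=0$ and use a data space with two kinds of points.

- The agents send pairs $(g,\xi)$ with $\|g\|\le G$ and $|\xi|\le1$. On these, $l_\theta=\langle g,\theta\rangle$ and $m_\theta=-M\xi$, so the gradient is $g$ and the score is $\kappa\xi$.
- For each of finitely many candidate objectives $J_u$, there is one further point $u$, with $l_\theta(u)=J_u(\theta)$ and $m_\theta(u)=0$.

In instance $u$, the distribution $\mathscr D$ is the point mass at $u$. The functions $l$ and $m$ are thus the same in all instances.

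Fix an integer $1\le q\le B+1$ and let $N=q(B+1)$. In this subsection, $p$ ranges over $0,\dots,B$ and $j$ over $0,\dots,q-1$, unless stated otherwise.

**Lemma A.4.** There is an absolute constant $C_0>0$ such that every $f(x)=\sum_{p,j}c_{pj}x^pe^{jx}$ with $\sum|c_{pj}|=1$ satisfies $\max_{[-1,1]}|f|\ge N^{-C_0N}$.

*Proof.* Let $A=\max_{r<N}|f^{(r)}(0)|$ and $Q(s)=\prod_j(s-j)^{B+1}$. Computing the Laplace transform of $f$ in two ways gives, for large $s$,

$$\sum_{p,j}\frac{p!\,c_{pj}}{(s-j)^{p+1}}=\frac{P(s)}{Q(s)}=\sum_{r\ge0}\frac{f^{(r)}(0)}{s^{r+1}},$$

where $P$ is a polynomial of degree less than $N$. Hence $P$ is the polynomial part of $Q(s)\sum_{r<N}f^{(r)}(0)s^{-r-1}$. The absolute values of the coefficients of $Q$ sum to at most $q^N$, so those of $P$ sum to at most $NAq^N$.

On the circle $|s-j|=1/2$ we have $|P|\le NAq^{2N}$ and $|Q|\ge2^{-N}$. Integrating $(s-j)^pP/Q$ over this circle gives $|c_{pj}|\le NA(2q^2)^N$. Summing over $p$ and $j$,

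$$1\le N^2(2q^2)^NA.\tag{6}$$

Next, let $\mu(r)=\max_{|w|=r}|f((w+w^{-1})/2)|$. Then $\mu(1)=\max_{[-1,1]}|f|$, and $\mu(4)\le\max_{|z|\le3}|f(z)|\le e^{3N}$. Hadamard's three-circles theorem gives $\mu(2)^2\le\mu(1)\mu(4)$.

The image of $|w|=2$ is an ellipse enclosing the disc $|z|\le1/2$. The maximum principle and Cauchy's estimate therefore give $A\le(2N)^N\mu(2)$. Substituting in (6) and squaring,

$$1\le N^4(4q^2N)^{2N}e^{3N}\mu(1).$$

Since $q\le N$ and $N\ge3$, the lemma follows. ∎

**Lemma A.5.** Let $\delta=N^{-C_0N}/(2q4^q)$. Let $y_+$ and $y_-$ be continuous on $[-1,1]$, with $|y_\pm(x)-e^x|\le\delta$. Then there are probability measures $\pi_\pm$ on $[-1,1]$ such that

$$\int x^py_+(x)^j\,d\pi_+=\int x^py_-(x)^j\,d\pi_-\qquad\text{for all }p\le B,\ j<q.$$

*Proof.* Suppose not. Then the convex hulls of the two curves $x\mapsto(x^py_\pm(x)^j)_{p,j}$ are disjoint compact sets, so they can be strictly separated. The coordinate $p=j=0$ is constant and absorbs the threshold. Hence there are coefficients with $\sum|c_{pj}|=1$ and

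$$\sum_{p,j}c_{pj}x^py_+(x)^j>0>\sum_{p,j}c_{pj}x^py_-(x)^j\qquad\text{for all }x\in[-1,1].$$

Since $|y_\pm|\le4$, both sums lie within $q4^q\delta$ of $f(x)=\sum c_{pj}x^pe^{jx}$. Thus $|f|\le q4^q\delta<N^{-C_0N}$ on $[-1,1]$, which contradicts Lemma A.4. ∎

**Proof [Theorem 4.6].** We match the moments of degree below $q$ in the agents' mean gradients. A small amplitude $a$ hides the higher moments.

*Objectives.* Let $a=T^{-1/q}/(16B)$ if $q\le B$, and $a=1/(16B)$ if $q=B+1$. Define

$$v=\frac{a\delta}{2n}\min\{G,\sqrt{L\Delta}\},\qquad J_\pm(\theta)=\frac{v^2}L\sqrt{1+(L\theta/v\mp1)^2}.$$

Then $|J_\pm'|\le v\le G$, $|J_\pm''|\le L$ and $J_\pm(0)-\inf J_\pm\le\Delta$. Also $J_+'(\theta)^2\ge v^2/2$ for $\theta\le0$, and $J_-'(\theta)^2\ge v^2/2$ for $\theta\ge0$.

*Agents.* At the model $\theta$, set

$$y_\pm(x)=e^x-\frac{(e^x+n-1)J_\pm'(\theta)}{aG}.$$

Since $e+n-1\le2n$, these functions lie within $\delta$ of $e^x$. Let $\pi_\pm$ be given by Lemma A.5. The admissible pairs form a nonempty compact set with closed graph in $\theta$, so the choice can be made measurably.

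In instance $\pm$, the agents privately draw a new $x\sim\pi_\pm$ in each round. They then send independent points as follows.

- Agent 1 sends $(aG,\xi_r)$ for $r\le B$, where $\xi_r\in\{-1,1\}$ has mean $x/\kappa$.
- Agent 2 sends $(G\zeta_r,0)$ for $r\le B$, where $\zeta_r\in\{-1,1\}$ has mean $-ay_\pm(x)$.
- Every other agent sends copies of $(0,0)$.

Here $\omega=(x,0,\dots,0)$. The weighted mean gradient is $aG(e^x-y_\pm(x))/(e^x+n-1)=J_\pm'(\theta)$ for every $x$. So Assumption 3.2 holds.

*Indistinguishability.* A sign pattern $(\xi,\zeta)$ has probability

$$4^{-B}\int\prod_{r=1}^B\Big(1+\frac{\xi_rx}\kappa\Big)\prod_{r=1}^B\big(1-a\zeta_ry_\pm(x)\big)\,d\pi_\pm(x).$$

Expand the second product in powers of $y_\pm$. By Lemma A.5, the powers below $q$ contribute equally in the two instances. The first product is nonnegative and averages to one over $\xi$. Hence the total variation distance between the two laws of a round is at most

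$$\sum_{j=q}^B\binom Bj(4a)^j.$$

This is zero if $q=B+1$. Otherwise it is at most $2(4aB)^q\le1/(2T)$.

Coupling round by round, the arbiter's views in the two instances coincide with probability at least $1/2$. Thus $\mathbb P_+(\hat\theta\le0)+\mathbb P_-(\hat\theta>0)\ge1/2$, and one of the instances has $\mathbb E J'(\hat\theta)^2\ge v^2/8$.

*Choice of $q$.* Since $N\le(B+1)^2$, there is an absolute constant $C'$ with

$$\frac{v^2}8\ge\frac{\min\{G^2,L\Delta\}}{n^2}\exp\Big(-C'qB\log B-\frac{2\log T}q\,\mathbf 1\{q\le B\}\Big).$$

Taking $q=B+1$ gives the bound with $B^2\log B$. Now let $q_*=1+\lfloor\sqrt{\log T/(B\log B)}\rfloor$. If $q_*\le B$, taking $q=q_*$ gives the other bound. If $q_*>B$, then $\sqrt{B\log B\log T}\ge B^2\log B$, so the minimum in the theorem equals $B^2\log B$. ∎

### A.3 Leading term

Let $k=\lceil\sqrt{L\Delta T}/\sigma_*\rceil$ and $\ell=\lceil256\log(2T)\rceil$. The hypotheses give

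$$2\le k\le T,\qquad k\le2\sqrt{L\Delta T}/\sigma_*,\qquad\ell\le257\sqrt k.$$

By the Gilbert–Varshamov bound, $\{-1,1\}^\ell$ contains at least $e^{\ell/8}$ vectors at pairwise Hamming distance at least $\ell/4$. Dividing them by $\sqrt\ell$ gives a set $\mathcal U$ of unit vectors at pairwise distance at least $1$.

Let $\phi(y)=\sqrt{1+\|y\|^2}$. Fix a smooth nonincreasing function $\psi$ that equals $1$ on $(-\infty,1/16]$ and $0$ on $[1/4,\infty)$. For $u\in\mathcal U^k$ and $x=(x_1,\dots,x_k)\in(\mathbb R^\ell)^k$, put $a_0=1$ and

$$a_j=\psi(\|x_j-u_j\|^2),\qquad r_j=1+\phi(x_j)-\phi(x_j-u_j)\in[0,2],\qquad F_u(x)=\sum_{j=1}^k\big(\phi(x_j)-a_{j-1}r_j\big).$$

Set $r_{k+1}=0$. Say that $x$ *hits* $j$ if $\|x_j-u_j\|<1/2$. For fixed $x$, this happens for at most one value of $u_j\in\mathcal U$. For $0\le p\le k$, define

$$A_p=\nabla\Big(\sum_{j\le k}\phi(x_j)-\sum_{j\le p}a_{j-1}r_j\Big),\qquad v_p=-\nabla(a_pr_{p+1}).$$

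The vector $A_p$ depends on $u$ only through $u_{\le p}$, and $v_p$ only through $u_{\le p+1}$. Moreover, $v_p$ is supported on a fixed set $S_p$ of $2\ell$ coordinates.

**Lemma A.6.** There is an absolute constant $C_1\ge1$ for which the following hold.

1. $F_u(0)-\inf F_u\le2k$. The norms of $\nabla F_u$ and $A_p$ are at most $C_1\sqrt k$. The norms of $\nabla^2F_u$ and $v_p$ are at most $C_1$.
2. If $x$ hits no index above $p$, then $\nabla F_u(x)=A_p(x)+v_p(x)$.
3. If $x$ does not hit $k$, then $\|\nabla F_u(x)\|\ge1/5$.

*Proof.* We have $F_u(0)\le k$ and $F_u\ge-k$. Each of $\phi(x_j)$ and $a_{j-1}r_j$ has first and second derivatives bounded by an absolute constant, and involves at most two consecutive blocks. This proves part 1. Part 2 holds because $a_j$ and $\nabla a_j$ vanish when $j$ is not hit.

For part 3, let $j$ be the first index with $\|x_j-u_j\|>1/4$. Then $a_{j-1}=1$, so

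$$\nabla_{x_j}F_u=\Big(\frac1{\phi(x_j-u_j)}-2r_{j+1}\psi'(\|x_j-u_j\|^2)\Big)(x_j-u_j).$$

Since $r_{j+1}\ge0\ge\psi'$, this vector has norm at least $1/\sqrt{17}$. ∎

**Proof [Theorem 4.8].** *Objectives.* Let $\eta^2=c_0L\Delta/k$, where $c_0$ is a small absolute constant. In dimension $d=k\ell$, define

$$J_u(\theta)=\frac{C_1\eta^2}LF_u(x),\qquad x=\frac{L\theta}{C_1\eta}.$$

Then $\nabla J_u=\eta\nabla F_u$ and $\|\nabla^2J_u\|\le L$. Recall that $L\Delta\le G^2$ and $\ell\le257\sqrt k$. For small $c_0$ we therefore have

$$J_u(0)-\inf J_u\le\Delta,\qquad C_1\eta\sqrt k\le G/2,\qquad8C_1\ell\eta/G\le1/2.\tag{7}$$

In particular, Assumption 2.1 holds.

*Agents.* Given $p$, $x$ and a vector $v$ supported on $S_p$ with $\|v\|\le C_1$, we define a law $\mathsf P(p,x,v)$ for one round. All points are independent, and each agent's points are identically distributed.

In case (a), every point is $\big(\eta A_p(x)+G\zeta/(2\sqrt{2\ell}),\,0\big)$. The vector $\zeta$ is supported on $S_p$, where its coordinates are independent signs with means $2\sqrt{2\ell}\,\eta\,v(s)/G$. The weights are uniform.

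In case (b), we may assume $n\ge4\ell$. Let $\nu=\lfloor n/(4\ell)\rfloor\ge n/(8\ell)$ and $\delta_s=n\eta\,v(s)/(\nu G)$. By (7), $|\delta_s|\le1/2$. To each coordinate $s\in S_p$ and each choice of $\pm$, assign $\nu$ agents. They send points

$$\big(\eta A_p(x)\pm\tfrac G2e_s,\ \xi\big),\qquad\xi\in\{-1,1\},\quad\mathbb E\xi=\frac{\log(1\pm\delta_s)}\kappa.$$

The remaining agents send $(\eta A_p(x),0)$. The softmax denominator is exactly $n$. So the assigned agents have weights $(1\pm\delta_s)/n$, and the others have weight $1/n$.

In both cases, (7) shows that the points are admissible and that the means of the signs lie in $[-1,1]$. Also $\|h_\omega\|^2\le3/(2n)$, and the weighted mean gradient is $\eta(A_p(x)+v)$.

A sign with mean $\mu$ has divergence at most $\mu^2$ from a fair sign, and $|\log(1\pm\delta_s)|\le2|\delta_s|$. Summing over all signs gives, in both cases,

$$\mathrm{KL}\big(\mathsf P(p,x,v)\,\|\,\mathsf P(p,x,0)\big)\le\gamma:=64C_1^2\ell\eta^2/\sigma_*^2.\tag{8}$$

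In instance $u$, let $\mathcal D^\theta=\mathsf P(p,x,v_p(x))$, where $p$ is the largest index hit by $x$, or $0$ if there is none. By part 2 of Lemma A.6, this law is calibrated at $\theta$. So Assumptions 3.1 and 3.2 hold.

*An auxiliary run.* Draw $u$ uniformly from $\mathcal U^k$. Regard the $T$ models and the output as $T+1$ queries. The auxiliary run keeps a counter $q$, initially $0$. On a query $x$, it first increases $q$ by one if $q<k$ and $x$ hits $q+1$. It then replies from $\mathsf P(p,x,v_p(x))$, where $p$ is now the largest hit index that is at most $q$, or $0$ if there is none.

Call a query *lucky* if it hits an index at least $q+2$, where $q$ is the counter before the query. The true and auxiliary runs can be coupled to agree until the first lucky query. The likelihood of an auxiliary transcript with current counter $q$ depends only on $u_{\le q+1}$, so the later $u_j$ remain uniform. A lucky query therefore occurs with probability at most $(T+1)k/|\mathcal U|\le1/4$.

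*The counter is slow.* Let $\tau=\lceil2(T+1)/k\rceil\le4T/k\le2T$. For small $c_0$,

$$\tau\gamma\le256C_1^2c_0\,\ell\,\frac{L\Delta T}{k^2\sigma_*^2}\le\frac\ell{256}.$$

Call $j$ *fast* if the counter reaches $j$ within $\tau$ queries of reaching $j-1$. Condition on $u_{<j}$ and on the transcript at the moment the counter becomes $j-1$, before the reply. At that moment $u_j$ is uniform.

Freeze the counter at $j-1$, which changes nothing until $j$ is hit. Compare this run with the one whose replies come from $\mathsf P(p,x,0)$. In the latter, the queries are independent of $u_j$. So one of the next $\tau$ queries hits $j$ with probability at most $\tau/|\mathcal U|\le e^{-\ell/16}$.

By (8) and the chain rule, the two joint laws of $u_j$ and these queries have divergence at most $\tau\gamma$. The standard inequality $P(E)\log(1/Q(E))\le\mathrm{KL}(P\|Q)+\log2$ now gives

$$\mathbb P(j\text{ is fast})\le\frac{\ell/256+\log2}{\ell/16}\le\frac18.$$

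Since $\tau k/2\ge T+1$, the counter can reach $k$ only if at least $k/2$ indices are fast. By Markov's inequality, this has probability at most $1/4$.

*Conclusion.* With probability at least $1/2$, no query is lucky and the counter stays below $k$. The output of the true run then does not hit $k$. By part 3 of Lemma A.6,

$$\mathbb E\|\nabla J_u(\hat\theta)\|^2\ge\frac{\eta^2}{50}\ge\frac{c_0}{100}\,\sigma_*\sqrt{\frac{L\Delta}T}.$$

This holds on average over $u$, and hence for some $u$. ∎
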